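# On the reach of noise injection among robust randomized classifiers

Claude

*Autonomous unpublished manuscript*

### The price of a single Gaussian layer

**Abstract.** This paper compares robust randomized classifiers with the usual way of building them, which is to add Gaussian noise to a low-sensitivity representation of the input and classify the result. We allow any representation and any subsequent classifier. With two labels, this recipe produces every classifier that satisfies the guarantees of Gaussian noise. With $K$ labels it does not, even against $\ell_2$ adversaries, and we determine the loss up to constants. To reproduce the output distribution of a robust classifier, the noise level must in the worst case be divided by $\Theta(\sqrt{K/\log K})$. To reproduce only its risk, it must be divided by $\Theta(\sqrt{\log K})$. In particular, there are problems on which a robust classifier has accuracy $0.99$, while every noise-injected classifier with the same certificate has accuracy $O(1/\log K)$. The first result rests on a dimension-free property of Gaussian smoothing: on a ball of radius $R\sigma$, a classifier smoothed at level $\sigma$ has at most $4K^{6R^2/\theta^2}$ output distributions that are pairwise $\theta$-far in total variation.

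## 1 Introduction

Randomization is one of the few defenses against adversarial examples that provides guarantees for large models [8, 16, 20]. Pinot, Meunier, Yger, Gouy-Pailler, Chevaleyre and Atif [21] organized its theory in two parts. They first bound the adversarial risk and the generalization gap of every classifier whose output distribution varies slowly with the input. They then build such classifiers by injecting Gaussian noise. The first part concerns a whole class, and the second supplies some of its members. We study how much of the class the construction reaches.

### 1.1 Robust randomized classifiers in brief

Inputs lie in $\mathbb R^d$ with the Euclidean norm $\|\cdot\|$, and labels lie in $[K]$ with $K\ge2$. A *randomized classifier* $m$ assigns to each input $x$ a distribution $m(x)$ on $[K]$. Given a data distribution $\mathcal D$, its risk and adversarial risk are
$$\mathcal R(m)=\mathbb E_{(x,y)\sim\mathcal D}\,[1-m(x)_y],\qquad \mathcal R^{\rm adv}(m;\alpha)=\mathbb E_{(x,y)\sim\mathcal D}\sup_{\|\tau\|\le\alpha}[1-m(x+\tau)_y].$$
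Following [21], $m$ is *$(\alpha,\epsilon)$-robust* for a divergence $D$ if $D(m(x),m(x'))\le\epsilon$ whenever $\|x-x'\|\le\alpha$. We write $\mathcal M_{TV}(\alpha,\epsilon)$ and $\mathcal M_\beta(\alpha,\epsilon)$ for the classes given by the total variation distance $D_{TV}$ and by the Rényi divergence $D_\beta$, $\beta\ge1$.

### 1.2 Noise injection at an arbitrary layer

Take measurable maps $f:\mathbb R^d\to\mathbb R^q$ and $h:\mathbb R^q\to[K]$. The associated *noise-injected classifier* is
$$x\mapsto h\#\mathcal N(f(x),I_q),$$
where $\#$ denotes the pushforward. Let $\mathcal G(\alpha,\Delta)$ be the set of these classifiers, over all $q$, $h$ and $f$ such that
$$\|x-x'\|\le\alpha\implies\|f(x)-f(x')\|\le\Delta .$$
Any fixed non-degenerate covariance can be absorbed into $f$ and $h$. We may also let $h$ be randomized, since a zero coordinate appended to $f$ gives it a random seed.

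Let $\Phi$ be the standard Gaussian distribution function. The data processing argument of [21, Section 6] gives the certificate
$$\mathcal G(\alpha,\Delta)\subset\mathcal M_\beta\big(\alpha,\beta\Delta^2/2\big)\cap\mathcal M_{TV}\big(\alpha,2\Phi(\Delta/2)-1\big).\tag{1}$$
Input noise of level $\sigma$ is the case $f(x)=x/\sigma$, $\Delta=\alpha/\sigma$. A general $f$ covers noise added to a hidden layer [16, 20]. Since $f$ and $h$ may be tailored to the problem, and since Gaussian noise suits the Euclidean norm, one could expect little to be lost. ***Can every robust randomized classifier be replaced by a noise-injected one with a comparable certificate?***

### 1.3 Contributions

We compare a classifier that satisfies the guarantees of Gaussian noise of level $\sigma$ with the class $\mathcal G(\alpha,\lambda\alpha/\sigma)$. The certificate of that class is the one of noise of level $\sigma/\lambda$, so $\lambda$ measures the price of the recipe.

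Our first contribution concerns the output distribution.

1. We bound the number of distinct output distributions of any Gaussian-smoothed classifier on a ball, independently of the dimension (Theorem 2).
2. We deduce that approximating a softmax of Lipschitz logits can require $\lambda=\Omega(\sqrt{K/\log K})$, whatever $f$ and $h$ are (Theorem 3). An explicit noise layer achieves this order for every robust classifier (Theorem 4).
3. When $K\ge2d^2$, the price is $\Theta(\sqrt d)$. In the worst case, no feature map then improves on input noise by more than a constant (Theorem 7).

Our second contribution concerns the risk.

1. A factor $\lambda=O(\sqrt{\log K})$ suffices to match both the risk and the adversarial risk, for all data distributions at once (Theorem 5).
2. This factor is necessary, even if $f$ and $h$ are chosen for one known distribution and there is no attack (Theorem 6).

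## 2 Related Work

### 2.1 Limits of randomized smoothing

The standard impossibility results [6, 14, 25] treat noise added to the input. They show a loss that grows with $d$ against $\ell_p$ adversaries with $p>2$. For $\ell_2$ the main results are positive. The certificate of Cohen et al. [8] cannot be improved from the class probabilities alone. Wei et al. [24] show that Gaussian noise is asymptotically optimal among additive noises in a high-privacy regime. Our lower bounds hold for $\ell_2$ and survive an arbitrary change of representation. To our knowledge, the two prices have not been studied before.

### 2.2 Gaussian noise as a building block

The guarantees of Gaussian noise are formalized by Gaussian differential privacy [9]. By Blackwell's theorem [5], a mechanism with these guarantees is a post-processed Gaussian mechanism on each *pair* of inputs. Our question is whether one such representation can serve all inputs.

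Steinke [23] and Leeman and Manurangsi [18] use *adaptive* sequences of Gaussian queries to approach the utility of the exponential mechanism. The latter note that querying all $K$ scores at once gives error $\tilde O(\sqrt K)$. That is an upper bound for one feature map, whereas our lower bounds apply to all of them.

The closest analogue of Theorem 2 that we know is due to Barnes, Han and Özgür [4]: a unit-variance Gaussian sample quantized to $K$ values has Fisher information of trace $O(\log K)$. This local constraint cannot give our separation, since the classifier of Theorem 3 has bounded trace.

### 2.3 Origin of the techniques

Theorem 2 combines the Gaussian strong data processing inequality [10] with the disjoint-sets argument behind the dual Sudakov inequality [17], which Latała [15] adapted to Gaussian chaos. Theorem 4 uses the classical sequential probit model.

The sets in Theorem 6 come from the $\mathbb Z_2$-homology covers of [3, 19] and the code quotients of [12]. That construction was suggested by the theorem of Andoni, Naor and Neiman [2] that the square root of any finite metric embeds almost isometrically in a Wasserstein space. Expanders are a standard obstruction to Euclidean embeddings [11]. Our additional step is to show that the noise hides almost everything about a class except its mean feature.

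## 3 Definition of Gaussian robustness and of the price of noise injection

Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change from line to line.

### 3.1 Gaussian robustness

To make the lower bounds strong, we require the hard classifiers to satisfy every pairwise guarantee of Gaussian noise.

**Definition 1 (Gaussian robustness).** A randomized classifier $m$ is *$\sigma$-Gaussian-robust* if, for all $A\subset[K]$ and all $x,x'$,
$$m(x')(A)\le\Phi\big(\Phi^{-1}(m(x)(A))+\|x-x'\|/\sigma\big).$$

Input noise of level $\sigma$ has this property [8, 22]. Conversely, the right-hand side is concave in $m(x)(A)$, so the inequality extends from sets to randomized tests. Blackwell's theorem [5, 9] then provides a Markov kernel sending $\mathcal N(0,1)$ to $m(x)$ and $\mathcal N(\|x-x'\|/\sigma,1)$ to $m(x')$. Hence $m$ belongs to both classes on the right of (1) with $\Delta=\alpha/\sigma$, for all $\alpha$ and $\beta$.

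For $K=2$ nothing is lost. A non-constant $\sigma$-Gaussian-robust $m$ is obtained exactly from the $1/\sigma$-Lipschitz map $f(x)=\Phi^{-1}(m(x)_1)$ and a threshold at zero.

### 3.2 The two prices

**Definition 2 (Price of noise injection).** Fix $0<\alpha\le\sigma$ and a tolerance $\eta\in(0,1/20]$.

- $\lambda_{\rm law}(K)$ is the infimum of the $\lambda$ such that, for every $d$ and every $\sigma$-Gaussian-robust $m$, some $m'\in\mathcal G(\alpha,\lambda\alpha/\sigma)$ satisfies $\sup_xD_{TV}(m(x),m'(x))\le\eta$.
- $\lambda_{\rm risk}(K)$ is the infimum of the $\lambda$ such that, for every $d$, every such $m$ and every $\mathcal D$, some $m'\in\mathcal G(\alpha,\lambda\alpha/\sigma)$ satisfies $\mathcal R(m')\le\mathcal R(m)+\eta$.

**Theorem 1 (Main result).** *For all $K$ larger than an absolute constant,*
$$c\sqrt{\frac K{\log K}}\le\lambda_{\rm law}(K)\le C\sqrt{\frac{K}{\eta\log K}},\qquad c\sqrt{\log K}\le\lambda_{\rm risk}(K)\le\frac C\eta\sqrt{\log\frac K\eta}.$$

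The lower bounds are Theorems 3 and 6. The upper bounds are Theorem 4 with $\beta=1$, $\epsilon=\alpha^2/(2\sigma^2)$, and Theorem 5 with $\epsilon=\alpha/\sigma$.

Those upper bounds also apply to all of $\mathcal M_\beta(\alpha,\epsilon)$. So for fixed finite $\beta$, fixed $\eta$ and $\epsilon\le\beta/2$, the Rényi parameter certified by (1) must in the worst case grow by a factor $\Theta(K/\log K)$ for the output distribution, and by $\Theta(\log K)$ for the risk.

### 3.3 Gaussian estimates

By the Cauchy–Schwarz inequality, for every measurable set $A$,
$$\mathcal N(a,I)(A)\le e^{\|a-b\|^2/2}\sqrt{\mathcal N(b,I)(A)}.\tag{2}$$

The function $\Phi'\circ\Phi^{-1}$ is positive and continuous on $(0,1)$, symmetric about $1/2$, and equivalent to $p\sqrt{2\log(1/p)}$ as $p\to0$. Hence, wherever a function $p(t)\in(0,1)$ is differentiable,
$$\Big|\frac{d}{dt}\Phi^{-1}(p)\Big|\le\frac{C}{\sqrt{\log\big(e/\min(p,1-p)\big)}}\;\Big|\frac d{dt}\log\frac p{1-p}\Big|.\tag{3}$$

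In the lower bounds we rescale the input so that $\sigma=1$ and $\alpha\le1$. Cutting a segment into pieces of length at most $\alpha$ shows that the feature map of a classifier in $\mathcal G(\alpha,\lambda\alpha)$ satisfies
$$\|f(x)-f(x')\|\le\lambda\,(1+\|x-x'\|).\tag{4}$$
This is the only property of $f$ that we use. The next lemma lets us verify Definition 1.

**Lemma 1 (Criterion for Gaussian robustness).** *Let $m(x)_y=w_y(x)/\sum_vw_v(x)$, with positive locally Lipschitz weights. Suppose that, along every unit-speed line, $|\frac d{dt}\log w_y|\le s_y$ almost everywhere, where the functions $s_y$ satisfy*
$$\sum_ym(x)_y\,e^{s_y(x)^2/L^2}\le800\quad\text{for all }x.$$
*Then $m$ is $(c/L)$-Gaussian-robust.*

**Proof.** Let $A$ be a nonempty proper set of labels, and let $p(t)=m(x(t))(A)$ along a unit-speed line. Since $p/(1-p)=\sum_Aw_y/\sum_{A^c}w_y$, we have almost everywhere, with $Y\sim m(x(t))$,
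$$\Big|\frac d{dt}\log\frac p{1-p}\Big|\le\mathbb E[s_Y\mid Y\in A]+\mathbb E[s_Y\mid Y\notin A].$$
By Jensen's inequality, the two terms are at most $L\sqrt{\log(800/p)}$ and $L\sqrt{\log(800/(1-p))}$. By (3), the locally Lipschitz function $\Phi^{-1}(p(t))$ has derivative at most $CL$ in absolute value. Integrating gives the claim. ∎

Adding labels of probability zero preserves Gaussian robustness, so our examples may leave some labels unused.

## 4 Reproducing the output distribution

### 4.1 A smoothed classifier has few output distributions

**Theorem 2 (Packing bound for Gaussian smoothing).** *Let $h:\mathbb R^q\to[K]$ be measurable, $P(z)=h\#\mathcal N(z,I_q)$ and $\theta\in(0,1]$. Suppose that $z_1,\dots,z_N$ lie in a ball of radius $R$, and that $D_{TV}(P(z_i),P(z_j))\ge\theta$ for $i\neq j$. Then*
$$N\le4K^{6R^2/\theta^2}.$$

**Proof.** Let $n=\lceil4\theta^{-2}\log K\rceil$, so that $3\le n\le6\theta^{-2}\log K$. Set $Q(u)=h\#\mathcal N(u,(1-1/n)I_q)$. Fix $z$, take independent standard Gaussian vectors $G_1,\dots,G_n$, and put
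$$Y=h\Big(z+\frac{G_1+\dots+G_n}{\sqrt n}\Big),\qquad U=z+\frac{G_1}{\sqrt n}.$$
The label $Y$ has law $P(z)$, and its law given $U$ is $Q(U)$. Independence and the chain rule for mutual information give
$$\sum_jI(G_j;Y)\le I(G_1,\dots,G_n;Y)\le\log K.$$
The $n$ terms on the left are equal by symmetry. Therefore
$$\mathbb E\,D_1\big(Q(U),P(z)\big)=I(U;Y)\le\frac{\log K}n.\tag{5}$$
Pinsker's inequality $2D_{TV}^2\le D_1$ and Markov's inequality now yield
$$\mathbb P\big[D_{TV}(Q(U),P(z))\ge\theta/2\big]\le\frac{2\log K}{n\theta^2}\le\frac12 .$$
Thus the sets $B_i=\{u:D_{TV}(Q(u),P(z_i))<\theta/2\}$ satisfy $\mathcal N(z_i,I_q/n)(B_i)\ge1/2$. They are disjoint by the triangle inequality.

Let $z_0$ be the center of the ball. After rescaling, (2) gives $\mathcal N(z_0,I_q/n)(B_i)\ge e^{-nR^2}/4$. Summing over $i$ gives $N\le4e^{nR^2}$. ∎

A certificate compares two inputs, while Theorem 2 constrains many inputs jointly. On a ball whose radius is comparable to the noise level, a smoothed classifier has only polynomially many well-separated output distributions. The simplex contains exponentially many.

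### 4.2 A robust classifier with many output distributions

**Theorem 3 (Lower bound for the output distribution).** *Let $0<\alpha\le\sigma$, and suppose that $k=\min(d,\lfloor K/2\rfloor)$ exceeds an absolute constant. There is a $\sigma$-Gaussian-robust classifier $m$, given by a softmax of $O(1/\sigma)$-Lipschitz logits, with the following property. If $m'\in\mathcal G(\alpha,\lambda\alpha/\sigma)$ and $\sup_xD_{TV}(m(x),m'(x))\le1/20$, then*
$$\lambda\ge c\sqrt{k/\log k}.$$

**Proof.** Take $\sigma=1$. By Hoeffding's inequality, a Hamming ball of radius $k/4$ contains at most a fraction $e^{-k/8}$ of $\{\pm1\}^k$. A greedy choice therefore gives $N\ge e^{k/8}$ patterns $\omega^1,\dots,\omega^N\in\{\pm1\}^k$, any two of which differ in at least $k/4$ coordinates. For a constant $\rho$ to be chosen, the points $x_i=\rho\,\omega^i/\sqrt k\in\mathbb R^k\subset\mathbb R^d$ have norm $\rho$ and pairwise distances at least $\rho$.

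Use the $2k$ labels $(j,b)\in[k]\times\{\pm1\}$, with weights
$$w_{j,b}(x)=3^{\,b\,g_j(x)},\qquad g_j(x)=\sum_{i=1}^N\omega^i_j\Big(1-\frac{2\|x-x_i\|}\rho\Big)_+ .\tag{6}$$
The summands are nonzero on disjoint open balls, so each $g_j$ is $2/\rho$-Lipschitz. Lemma 1 applies with $s_y=L=2\log3/\rho$. Hence $m$ is $1$-Gaussian-robust for a large enough absolute constant $\rho$.

Under $m(x_i)$, the index $j$ is uniform and $b=\omega^i_j$ with probability $9/10$. It follows that $D_{TV}(m(x_i),m(x_{i'}))\ge\frac8{10}\cdot\frac14=\frac15$ for $i\ne i'$.

Now take $m'$ as in the statement, and merge all unused labels into one. This leaves at most $2k+1$ labels and does not increase the distance to $m$. The distributions $m'(x_i)$ are then pairwise $1/10$-far. By (4), the features $f(x_i)$ lie within $R=\lambda(1+\rho)$ of $f(0)$. Theorem 2 gives
$$e^{k/8}\le4\,(2k+1)^{600\lambda^2(1+\rho)^2},$$
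and taking logarithms finishes the proof. ∎

Since its logits are Lipschitz, this classifier is also robust for $D_\infty$. The separation therefore persists under the strongest Rényi divergence.

### 4.3 A matching noise layer

**Theorem 4 (Upper bound for the output distribution).** *Let $m\in\mathcal M_\beta(\alpha,\epsilon)\cup\mathcal M_{TV}(\alpha,\epsilon)$ and $\eta\in(0,1)$. There is $m'\in\mathcal G(\alpha,\Delta)$ with*
$$\Delta^2\le\frac{C\epsilon K}{\eta\log K}\qquad\text{and}\qquad\sup_xD_{TV}(m(x),m'(x))\le\eta .$$

**Proof.** For a distribution $p$ on $[K]$, define
$$a_y=(1-\eta)p_y+\frac\eta{2K},\qquad T_y=\frac\eta2+\sum_{v\ge y}a_v,\qquad b_y=\frac{a_y}{T_y},\qquad\Psi(p)_y=\Phi^{-1}(b_y).$$
Here $T_1=1$, $T_{K+1}=\eta/2$ and $1-b_y=T_{y+1}/T_y$. Let $h(z)$ be the first index $y$ with $z_y>0$, or $1$ if there is none.

Under $\mathcal N(\Psi(p),I_K)$, the coordinates are positive independently, with probabilities $b_y$. The first positive coordinate is thus $y$ with probability $T_yb_y=a_y\ge(1-\eta)p_y$. So the feature map $f=\Psi\circ m$ gives error at most $\eta$.

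It remains to bound the sensitivity. The Hellinger distance $\|\sqrt p-\sqrt{p'}\|$ has square at most $D_1\le D_\beta$, and also at most $2D_{TV}$ [21, Appendix A]. It therefore suffices to show that
$$\|\Psi(p)-\Psi(p')\|^2\le\frac{CK}{\eta\log K}\,\|\sqrt p-\sqrt{p'}\|^2.\tag{7}$$

Join $\sqrt p$ to $\sqrt{p'}$ by the shorter great-circle arc $u(t)$, traversed at unit speed. Its length is at most $\frac\pi2\|\sqrt p-\sqrt{p'}\|$. Along the path $p_y(t)=u_y(t)^2$ we have $\dot a_y^2\le4a_y\dot u_y^2$, and Cauchy–Schwarz gives $\dot T_y^2\le4T_y$. Since $b_y/(1-b_y)=a_y/T_{y+1}$, inequality (3) yields
$$\dot\Psi_y^2\le\frac C{\log(e/b_y)}\Big(\frac{\dot u_y^2}{a_y}+\frac1{T_{y+1}}\Big).$$

Consider first the labels with $b_y\le K^{-1/2}$. They satisfy $\log(e/b_y)\ge\frac12\log K$, $a_y\ge\eta/(2K)$ and $T_{y+1}\ge\eta/2$. As $\sum_y\dot u_y^2=1$, they contribute at most $CK/(\eta\log K)$ in total.

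The other labels satisfy $a_y=b_yT_y\ge\eta/(2\sqrt K)$ and
$$\frac1{T_{y+1}}\le\frac{\sqrt K\,b_y}{T_{y+1}}=\sqrt K\Big(\frac1{T_{y+1}}-\frac1{T_y}\Big).$$
These differences are nonnegative and sum to at most $2/\eta$. The other labels thus contribute at most $C\sqrt K/\eta\le CK/(\eta\log K)$. Integrating along the arc proves (7). ∎

The maps $\Psi$ and $h$ depend only on $K$ and $\eta$. The proof makes no use of the input geometry, so it holds for every $\ell_p$ adversary.

### 4.4 Discussion and dependence on the dimension

Theorems 3 and 4 match as soon as $d\ge K/2$. In low dimension, input noise is cheaper. If $m$ is $\sigma$-Gaussian-robust and $G$ is a standard Gaussian vector, then $x\mapsto\mathbb E\,m(x+\sigma G/\lambda)$ belongs to $\mathcal G(\alpha,\lambda\alpha/\sigma)$. It is within $\mathbb E\|G\|/\lambda\le\sqrt d/\lambda$ of $m$ in total variation, so $\lambda=\sqrt d/\eta$ suffices.

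For $K\ge2d$ and fixed $\eta$, the price in dimension $d$ thus lies between the orders $\sqrt{d/\log d}$ and $\sqrt d$. Appendix A shows that it is of order $\sqrt d$ when $K\ge2d^2$.

## 5 Reproducing the risk

### 5.1 A logarithmic price suffices

To preserve the risk, it is enough to preserve each label probability separately.

**Theorem 5 (Upper bound for the risk).** *Let $m\in\mathcal M_{TV}(\alpha,\epsilon)$ and $\eta\in(0,1)$. There is $m'\in\mathcal G(\alpha,\Delta)$, with $\Delta=8\epsilon\eta^{-1}\sqrt{\log(4K/\eta)}$, such that for every $\mathcal D$,*
$$\mathcal R(m')\le\mathcal R(m)+\eta,\qquad\mathcal R^{\rm adv}(m';\alpha)\le\mathcal R^{\rm adv}(m;\alpha)+\eta .$$
*For $m\in\mathcal M_\beta(\alpha,\epsilon)$, the same holds with $\sqrt{\epsilon/2}$ in place of $\epsilon$ in $\Delta$.*

**Proof.** Let $a=4\eta^{-1}\sqrt{2\log(4K/\eta)}$ and $f(x)=a\,m(x)\in\mathbb R^K$. The sensitivity bound follows from $\|p-p'\|\le\sqrt2D_{TV}(p,p')$.

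Given $z=f(x)+G$, set $\hat p_y=(z_y/a-\eta/4)_+$. If $\sum_y\hat p_y\le1$, output $y$ with probability $\hat p_y$ and give the remaining mass to label $1$. Otherwise output $1$.

With probability at least $1-\eta/2$, all coordinates satisfy $|G_y|\le a\eta/4$. In that case $m(x)_y-\eta/2\le\hat p_y\le m(x)_y$ for all $y$. Hence $m'(x)_y\ge m(x)_y-\eta$ for all $x$ and $y$, which implies both risk bounds. The Rényi case follows from Pinsker's inequality. ∎

### 5.2 The logarithmic price is necessary

**Theorem 6 (Lower bound for the risk).** *Let $0<\alpha\le\sigma$, and let $K$ exceed an absolute constant. There are a distribution $\mathcal D$ in dimension $d=O(K^5\log^4K)$ and a $\sigma$-Gaussian-robust classifier $m$ with $\mathcal R(m)\le0.01$ such that, for every $\lambda$ and every $m'\in\mathcal G(\alpha,\lambda\alpha/\sigma)$,*
$$1-\mathcal R(m')\le\frac{C(1+\lambda^2)}{\log K}.$$
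*The same holds in dimension $d=O(\log^9K)$ if the right-hand side is multiplied by $\log\log K$.*

The idea is to arrange the classes like the vertices of an expander. Each class has few neighbors, which allows a robust classifier to be accurate. Expansion forces the mean features of most classes to be close to a common point. A feature map could still encode the label in its fluctuations around the mean, and the next lemma rules this out.

**Lemma 2 (The noise hides the fluctuations).** *Let $\Lambda$ be a finite set, $B\ge1$ and $n\ge B^8$. Equip $\Lambda^n$ with the uniform distribution and the Hamming distance $\mathrm{ham}$. Let $\xi:\Lambda^n\to\mathbb R^q$ have mean zero and satisfy*
$$\|\xi(\zeta)-\xi(\zeta')\|\le B\sqrt{\mathrm{ham}(\zeta,\zeta')/n}.$$
*If $G$ is an independent standard Gaussian vector, then $\mathbb P[\xi+G\in A]\le2\sqrt{\mathbb P[G\in A]}$ for every measurable $A$.*

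**Proof.** The density of $\xi+G$ with respect to $\mathcal N(0,I_q)$ is $z\mapsto\mathbb E\,e^{\langle\xi,z\rangle-\|\xi\|^2/2}$. Its second moment is $\mathbb E\,e^{\langle\xi,\xi'\rangle}$, where $\xi'$ is an independent copy of $\xi$. The hypotheses give $\|\xi'\|\le B$. By Cauchy–Schwarz, it is thus enough to prove $\mathbb E\,e^{F}\le4$ for $F=\langle\xi,u\rangle$, where $u$ is a fixed vector with $\|u\|\le B$.

Using $t\le\frac14+t^2$, we obtain
$$|F(\zeta)-F(\zeta')|\le B^2\sqrt{\mathrm{ham}(\zeta,\zeta')/n}\le\tfrac14+B^4\,\mathrm{ham}(\zeta,\zeta')/n .$$
Let $\tilde F(\zeta)=\min_{\zeta'}\{F(\zeta')+B^4\,\mathrm{ham}(\zeta,\zeta')/n\}$. Then $F-\frac14\le\tilde F\le F$, so $\mathbb E\tilde F\le0$. Changing one coordinate changes $\tilde F$ by at most $B^4/n$.

The bounded differences inequality [7] states that a function of $n$ independent variables with differences at most $b$ satisfies $\mathbb E\,e^{\tilde F-\mathbb E\tilde F}\le e^{nb^2/8}$. Therefore $\mathbb E\,e^F\le e^{1/4+B^8/(8n)}\le e^{3/8}$. ∎

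We also need suitable graphs. An $r$-regular multigraph on $[K]$ has *gap* $\kappa$ if the second largest eigenvalue of its normalized adjacency matrix is at most $1-\kappa$. In that case, any vectors $\mu_1,\dots,\mu_K$ with average $\bar\mu$ satisfy
$$\frac1K\sum_v\|\mu_v-\bar\mu\|^2\le\frac1{2\kappa}\max_{u\sim v}\|\mu_u-\mu_v\|^2.\tag{8}$$

**Lemma 3 (An expander of subsets of the cube).** *There is an absolute $\kappa>0$ such that the following holds for every large power of two $K$. There are an $r$-regular multigraph $\Gamma$ on $[K]$ with gap $\kappa$, and nonempty sets $\Lambda_v\subset\{0,1\}^M$, such that:*

1. *if $u\sim v$, then flipping some fixed coordinate maps $\Lambda_u$ onto $\Lambda_v$;*
2. *a point of $\Lambda_u$ and a point of $\Lambda_v$ differ in at least $d_\Gamma(u,v)$ coordinates, where $d_\Gamma$ is the graph distance.*

*One can take either $r=3$ and $M=3K/2$, or $r=M=O(\log K)$.*

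**Proof.** Cubic graphs with an absolute gap exist for all large even $K$ [11]. Take one, and identify $\{0,1\}^M$ with the subsets of its edges. Let $\Lambda_v$ consist of the edge sets whose set of odd-degree vertices is $\{1\}\triangle\{v\}$. It contains a path from $1$ to $v$, so it is nonempty. Flipping the edge $uv$ proves the first property. For $u\neq v$, the symmetric difference of a member of $\Lambda_u$ and a member of $\Lambda_v$ has $u$ and $v$ as its only odd-degree vertices. It therefore contains a path between them, which proves the second property.

For the other choice, identify $[K]$ with $\mathbb F_2^{\log_2K}$. By the Alon–Roichman theorem [1], there are $M=O(\log K)$ elements $e_1,\dots,e_M$ whose Cayley multigraph has an absolute gap. In particular they generate the group. Let $\Lambda_v=\{\zeta:\sum_i\zeta_ie_i=v\}$. Flipping coordinate $i$ adds $e_i$ to the sum, and both properties follow. ∎

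**Proof of Theorem 6.** Take $\sigma=1$. Leaving at most half of the labels unused, we may assume that $K$ is a power of two. Fix either construction of Lemma 3. For an absolute constant $a\ge1$ chosen below, set
$$\rho=a\sqrt{8\log(400r)},\qquad n=\lceil(M\log K)^4\rceil,\qquad S_v=\frac\rho{\sqrt n}\,\Lambda_v^n\subset\mathbb R^{nM}.$$
Under $\mathcal D$, the label $y$ is uniform and $x$ is uniform on $S_y$. The dimension $d=nM$ is as stated. The second property in Lemma 3 gives $\operatorname{dist}(S_u,S_v)^2\ge\rho^2d_\Gamma(u,v)$.

*Step 1: an accurate robust classifier.* Let $\delta_v(x)=\operatorname{dist}(x,S_v)/a$, and let $u$ minimize $\delta_u(x)$. For every $v$,
$$2\delta_v\ge\delta_u+\delta_v\ge(\rho/a)\sqrt{d_\Gamma(u,v)},$$
so $e^{-\delta_v^2/2}\le(400r)^{-d_\Gamma(u,v)}$. At most $r^j$ vertices lie at distance $j$ from $u$. Hence
$$\sum_{v\ne u}e^{-\delta_v^2/2}\le\frac1{399}.\tag{9}$$
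Define $m$ by the weights $w_v=e^{-\delta_v^2}+1/(400K)$. On $S_y$ we have $w_y\ge1$ and $\sum_vw_v\le1.01$. Thus $m(x)_y\ge0.99$ there, and $\mathcal R(m)\le0.01$.

Put $\pi_v=e^{-\delta_v^2}/w_v\in[0,1]$. Along unit-speed lines, the derivative of $\log w_v$ is bounded almost everywhere by $s_v=2\pi_v\delta_v/a$. With $L^2=8/a^2$, convexity of the exponential gives
$$w_ve^{s_v^2/L^2}\le w_ve^{\pi_v\delta_v^2/2}\le w_v\big(\pi_ve^{\delta_v^2/2}+1-\pi_v\big)=e^{-\delta_v^2/2}+\frac1{400K}.$$
By (9), these terms sum to at most $2$. Also $\sum_vw_v\ge1/400$ everywhere. Lemma 1 therefore applies, and $m$ is $1$-Gaussian-robust once $a$ is a large enough absolute constant.

*Step 2: regularizing the feature map.* Let $m'\in\mathcal G(\alpha,\lambda\alpha)$ be given by $f$ and $h$. We will show that its accuracy is at most $C(1+\lambda^2)\log r/\log K$, which covers both claims. Since $\rho^2\le C\log r$, this is trivial unless
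$$\lambda^2\rho^2\le(\log K)/256,\tag{10}$$
which we now assume.

Choose a maximal $1$-separated subset of $S=\bigcup_vS_v$. By (4), $f$ is $2\lambda$-Lipschitz on this subset. Kirszbraun's theorem [13] extends any Lipschitz map from a subset of one Euclidean space into another, without increasing its constant. We obtain a $2\lambda$-Lipschitz map $g:\mathbb R^d\to\mathbb R^q$. Every point of $S$ is within distance $1$ of the subset, so $\|f-g\|\le4\lambda$ on $S$.

*Step 3: most mean features are close.* Let $X_v$ be uniform on $S_v$, and let $\mu_v=\mathbb E\,g(X_v)$. If $u\sim v$, flipping the appropriate coordinate in each of the $n$ blocks is a bijection $S_u\to S_v$ that moves every point by $\rho$. Hence $\|\mu_u-\mu_v\|\le2\lambda\rho$.

Call $v$ *central* if $\|\mu_v-\bar\mu\|^2\le\frac12\log K$. By (8) and Markov's inequality, the fraction of non-central labels is at most $4\lambda^2\rho^2/(\kappa\log K)$.

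*Step 4: central labels are rarely recovered.* Let $A_v=h^{-1}(v)$ and $\gamma_v=\mathcal N(\bar\mu,I_q)(A_v)$, so that $\sum_v\gamma_v\le1$. For central $v$, inequality (2) gives $\mathcal N(\mu_v,I_q)(A_v)\le K^{1/4}\gamma_v^{1/2}$.

Two points of $S_v$ that differ in $j$ blocks are within $\rho\sqrt{jM/n}$ of each other. By (10), Lemma 2 applies to $\xi=g(X_v)-\mu_v$ with $B=\sqrt{M\log K}$. Hence
$$\mathbb P[g(X_v)+G\in A_v]\le2K^{1/8}\gamma_v^{1/4}.$$
To return to $f$, apply (2) conditionally on $X_v$, and then Jensen's inequality:
$$\mathbb P[f(X_v)+G\in A_v]\le e^{8\lambda^2}\sqrt{\mathbb P[g(X_v)+G\in A_v]}\le2K^{3/32}\gamma_v^{1/8}.$$
The last step uses $8\lambda^2\le(\log K)/32$, which follows from (10) and $\rho\ge1$.

By concavity, $\frac1K\sum_v\gamma_v^{1/8}\le K^{-1/8}$. Adding the non-central labels, we conclude that
$$1-\mathcal R(m')\le\frac{4\lambda^2\rho^2}{\kappa\log K}+2K^{-1/32}\le\frac{C(1+\lambda^2)\log r}{\log K}.\tag{11}$$
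∎

On this distribution, $m$ keeps accuracy at least $\Phi(\Phi^{-1}(0.99)-1)>0.9$ under attacks of norm $\sigma$. The clean accuracy of every noise-injected classifier with the same certificate tends to zero with $K$. A trade-off between accuracy and certified robustness can therefore be caused entirely by the way the classifier is randomized.

## 6 Discussion: consequences for randomized smoothing

Randomized smoothing returns the mode of $m'(x)$, which it estimates by sampling. Theorem 6 does not say that the exact mode is wrong, but its proof shows that sampling is expensive. Take the construction with $r=3$, and apply a union bound to the central labels in (11). The true label then appears among $s$ independent outputs of $m'(x)$ with probability at most
$$C\lambda^2/\log K+CsK^{-1/32}.$$
If $\lambda=o(\sqrt{\log K})$, a vote therefore needs $K^{\Omega(1)}$ samples to reach constant accuracy. One sample from $m$ is enough.

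The inputs in [21] lie in $[-1,1]^d$. For fixed $\sigma$, the points used in our lower bounds lie in that cube once $K$ and $d$ are large. We use (4) only between those points and the origin, so the lower bounds also hold on the cube.

## 7 Lessons learned and future work

A classifier can satisfy the guarantees of Gaussian noise on every pair of inputs and still be far from every classifier built from one Gaussian layer of comparable strength. Against $\ell_2$ adversaries, and with a free choice of representation, the noise level must be divided by $\Theta(\sqrt{K/\log K})$ to recover the output distribution, and by $\Theta(\sqrt{\log K})$ to recover the risk.

These are worst-case asymptotic statements. The constants are not optimized, and we make no claim about natural image distributions. The lower bounds concern one Gaussian layer after a deterministic map, so they do not cover adaptive compositions such as those of [18].

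Two questions about the dimension remain open. For the output distribution, a gap of at most $O(\sqrt{\log d})$ is left when $2d<K<2d^2$. For the risk, input noise shows that a price of order $\sqrt{\log K}$ requires $d=\Omega(\log K)$, and we do not know whether it already occurs in that dimension.

## A The price with many labels

**Theorem 7 (Input noise is optimal for many labels).** *If $d$ exceeds an absolute constant and $K\ge2d^2$, then Theorem 3 holds with the conclusion $\lambda\ge c\sqrt d$.*

**Proof.** Take $\sigma=1$, $k=d^2$ and $N=\lceil e^{d/8}\rceil$. As in Theorem 3, choose $x_1,\dots,x_N\in\mathbb R^d$ of norm $\rho$, with pairwise distances at least $\rho$. We now choose the patterns $\omega^i\in\{\pm1\}^k$ separately from the points, with the following property:

(∗) For every $J\subset[N]$ of size $k$, fewer than $k^{2/3}/6$ coordinates of $\bar\omega=\frac1k\sum_{i\in J}\omega^i$ have absolute value at least $1/6$.

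For independent uniform patterns, Hoeffding's inequality and a union bound show that (∗) fails with probability at most $N^k2^k(2e^{-k/72})^{k^{2/3}/6}$. This is less than one for large $d$, because $k\log N=O(k^{3/2})$. Define $m$ by (6). It is $1$-Gaussian-robust as before.

Let $A_i=\{(j,\omega^i_j):j\in[k]\}$. Let $\nu$ be a measure on the labels, of mass at most $1$ and with atoms at most $k^{-2/3}$. We claim that fewer than $k$ indices satisfy $\nu(A_i)\ge2/3$. Indeed, put $\chi_j=\nu(j,1)-\nu(j,-1)$. Each such index has $\langle\omega^i,\chi\rangle\ge1/3$. Averaging $k$ of them would give $\langle\bar\omega,\chi\rangle\ge1/3$. But $\|\chi\|_1\le1$ and $\|\chi\|_\infty\le k^{-2/3}$, so (∗) gives $\langle\bar\omega,\chi\rangle<\frac16+\frac16$.

Take $m'$ within $1/20$ of $m$, and merge the unused labels. Use the notation of the proof of Theorem 2, now with $n=1000$ and $z=f(x_i)$. Then $Y$ has law $P_i=m'(x_i)$, and (5) gives $I(U;Y)\le\log(2k+1)/1000$. Let $H_u=\{y:Q(u)_y>k^{-2/3}\}$, a set of at most $k^{2/3}$ labels.

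Consider the event $E=\{Y\in H_U,\ P_i(Y)\le k^{-5/6}\}$. It would have probability at most $k^{-1/6}$ if $U$ and $Y$ were independent. Data processing applied to its indicator gives
$$I(U;Y)\ge\tfrac16\,\mathbb P[E]\log k-\log2,$$
so $\mathbb P[E]\le0.01$ for large $d$.

The labels with $P_i(y)>k^{-5/6}$ have mass at most $k^{-1/6}$ under $m(x_i)$, hence at most $0.06$ under $P_i$. Since $P_i(A_i)\ge0.85$, we get $\mathbb P[Y\in A_i\setminus H_U]\ge0.78$. Therefore the set
$$B_i=\{u:Q(u)(A_i\setminus H_u)\ge2/3\}$$
has measure at least $1/3$ under $\mathcal N(f(x_i),I_q/n)$.

Let $R=\lambda(1+\rho)$. By (2) and (4), each $B_i$ has measure at least $e^{-nR^2}/9$ under $\mathcal N(f(0),I_q/n)$. By the claim, applied to $Q(u)$ restricted to the complement of $H_u$, each $u$ lies in fewer than $k$ of these sets. Hence $e^{d/8}\le9d^2e^{1000R^2}$, which gives $\lambda\ge c\sqrt d$. ∎
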